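\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{The Price of Mixing Data and Model: a sharp convergence threshold for off-policy policy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning often combines a critic learned from data with rollouts of an imperfect model. The mixed policy gradient (MPG), for example, averages a data-driven and a model-driven policy gradient. Each of the two converges on tabular problems, but it has been unclear which of their combinations do. This paper classifies all combinations with fixed nonnegative weights. We describe a combination by a random word that says which steps use data and which use the model. If the word is memoryless, the combination is the policy gradient of a single Markov decision process. In every other case gradient ascent can fail to converge, and finding an approximately stationary policy is PPAD-complete, even with an exact critic, two actions and an arbitrarily small model error $\delta$. We also locate the accuracy at which the problem becomes hard. Erase each letter with probability $1-\delta$, and let $\kappa$ be the statistical distance from the resulting word to a memoryless one. When $\delta$ is at most the inverse horizon, any accuracy above $2\kappa$ is reachable in polynomial time and accuracy $c\kappa$ is PPAD-complete, for an absolute constant $c>0$. For MPG we obtain the threshold in closed form, up to absolute constants, for all weights, rollout lengths, discount factors and model errors. As a special case, every summable non-geometric discounting makes stationary policies PPAD-complete to compute.
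\end{abstract}

\section{Introduction}
Reinforcement learning (RL) for control usually has two sources of information, namely data from the environment and a prior model of it. Policy gradient (PG) methods can be built on either. Their off-policy versions evaluate the gradient on states drawn from a replay buffer, and improve the action at each such state according to an estimate of the action value. We first review these methods according to where that estimate comes from.

Data-driven methods differentiate a learned critic with respect to the action, as in the deterministic PG of Silver \emph{et al.} (2014) \cite{silver}. With a tabular policy and an exact critic their behavior is well understood. Every update improves the value of every state, and Xiao (2022) proved convergence to the optimum for any constant step size \cite{xiao}. Outside this setting the picture changes. Approximate critics can make policies oscillate \cite{bertsekas}, and Nota and Thomas (2020) showed that a commonly used update is not the gradient of any function \cite{nota}.

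Model-driven methods differentiate a predicted return. If the model is used for the whole rollout, the same theory gives convergence to the optimum of the model, which may be poor in the environment. To limit this bias, Heess \emph{et al.} (2015) and Clavera \emph{et al.} (2020) stop the rollout after a few steps and close it with a critic \cite{heess,clavera}.

There are several ways to use both sources. Dyna-type methods train one critic on real and simulated transitions \cite{sutton,janner}. Operator splitting \cite{rakhsha} and control variates \cite{hemo} use the model to speed up the solution of the real problem. Guan \emph{et al.} (2021) proposed to fuse the two sources in the gradient itself \cite{guan}. Their mixed policy gradient (MPG) averages the data-driven PG with an $n$-step model-driven PG on a common buffer. They bounded the bias of each term and derived a weighting heuristic from the bounds, but did not analyze convergence. Averaging over different transition kernels also occurs in federated RL, where Jin \emph{et al.} (2022) proved guarantees up to an error set by the difference between the kernels \cite{jinfed}.

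A mixed gradient may value an action in one way when it is taken and in another way when it is foreseen from an earlier state. Economists call this time inconsistency. Strotz (1955) showed that only exponential discounting avoids it \cite{strotz}, and Jackson and Yariv (2015) showed that it arises when different time preferences are aggregated \cite{jackson}. We borrow from this literature the view of an inconsistent agent as a game among its own decisions. Stationary equilibria are known to be PPAD-hard when several players have different rewards, both in turn-based games \cite{dgz,jms} and in games with a single controller \cite{farina}. Those reductions are free to design conflicting rewards. In our setting there is one agent and one reward, the two kernels are almost equal, and the method of mixing is prescribed.

We ask which ways of mixing data and model converge, and how close to stationarity the others can be brought. The contributions are the following three.

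1) We prove a dichotomy for all mixing rules. A memoryless rule is the PG of a single Markov decision process (MDP) and converges. Every other rule fails to converge on some problem, and its stationary policies are PPAD-complete to approximate. Unless PPAD has polynomial-time algorithms, a better optimizer therefore cannot repair it.

2) We determine the accuracy at which the problem becomes hard. When the model error is at most the inverse horizon, it equals, up to absolute constants, the distance of the rule from memorylessness after its letters pass through an erasure channel. The proof combines a stability theorem for memoryless words with one reduction that works for every rule.

3) For MPG we compute this threshold over the whole range of parameters and give a convergent method that attains it. We also find the exact model error at which averaging two gradients that lead to the same optimal policy can create a suboptimal attractor.

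\section{Notations and Preliminaries}
\subsection{Notations}
\begin{enumerate}
\item $\mathcal S,\mathcal A$: finite state space, finite action space
\item $p(\cdot|s,a),f(\cdot|s,a)$: environment dynamics, model
\item $r(s,a)\in[-1,1]$, $\gamma\in(0,1)$: reward, discount factor
\item $\pi(s)$: the distribution of the action in state $s$
\item $P^\pi$: for a kernel $P$, the operator $(P^\pi Q)(s,a)=\sum_{s'}P(s'|s,a)\ip{\pi(s')}{Q(s',\cdot)}$
\item $u,|u|,\emptyset,\alpha u$: a finite word, its length, the empty word, a concatenation
\item $\nrm{\nu}=\sum_u|\nu(u)|$, $\ip{\psi}{\nu}=\sum_u\psi(u)\nu(u)$: norm and pairing for functions of words
\item $\T$: a prefix-free set, i.e., a set of words in which no word is a proper prefix of another
\end{enumerate}

\subsection{Preliminaries}
We normalize values to lie in $[-1,1]$. The Q-value function is
\begin{equation*}
q^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t(p^\pi)^t r .
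\end{equation*}
The unified PG of \cite{guan} differentiates, with respect to the first action, an $n$-step model rollout closed by the critic. With an exact critic, the differentiated quantity is
\begin{equation*}
Q_n^\pi=(1-\gamma)\sum_{t<n}\gamma^t(f^\pi)^t r+\gamma^n(f^\pi)^n q^\pi .
\end{equation*}
Thus $Q_0^\pi=q^\pi$, and $Q_\infty^\pi$ is the Q-value function of the model. MPG with model weight $w$ uses
\begin{equation}\label{eq.mpg}
Q^\pi=(1-w)Q_0^\pi+wQ_n^\pi .
\end{equation}

We regard $\pi(s)$ as a continuous action in the simplex, so that $\pi$ is a tabular deterministic policy and the action derivative is the vector $Q^\pi(s,\cdot)$. With uniformly distributed buffer states, off-policy gradient ascent is
\begin{equation}\label{eq.ascent}
\pi_{k+1}(s)=\Proj\big(\pi_k(s)+\beta_kQ^{\pi_k}(s,\cdot)\big),
\end{equation}
where $\beta_k>0$ and $\Proj$ is the Euclidean projection onto the simplex. We measure stationarity by the residual
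\begin{equation}\label{eq.res}
\Res(\pi)=\max_{s,a}\big\{Q^\pi(s,a)-\ip{\pi(s)}{Q^\pi(s,\cdot)}\big\}.
\end{equation}
It vanishes exactly at the fixed points of \eqref{eq.ascent}, which are the same for every buffer distribution with full support. Changing $Q^\pi$ by at most $\iota$ in every entry changes the residual by at most $2\iota$.

PPAD is the complexity class of Brouwer fixed points and Nash equilibria \cite{papadimitriou}. By a \emph{game} we mean an affine map $g_i(y)=b_i+\sum_jC_{ij}y_j$ on $[-1,1]^m$ with $|b_i|+\sum_j|C_{ij}|\le1$ for every player $i$. Its equilibrium gap is
\begin{equation*}
\Gap(y)=\max_i\big\{|g_i(y)|-y_ig_i(y)\big\}.
\end{equation*}

\begin{fact}[Rubinstein \cite{rubinstein}]\label{fact}
There is a rational constant $\varepsilon_0\in(0,1]$ such that it is PPAD-hard to find, for a given rational game, a point $y$ with $\Gap(y)\le\varepsilon_0$.
\end{fact}
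The result in \cite{rubinstein} concerns constant-accuracy Nash equilibria of polymatrix games with degree three and two actions per player. To obtain the form above, call the actions $\pm1$, let $y_i$ be the mean action of player $i$, and let $g_i$ be a constant multiple of the payoff difference between the two actions.

\section{Convergence of Mixed Policy Gradients}
This section first puts the ways of mixing data and model into one form. It then determines how small their residual can be made, and finally applies the result to MPG.

\subsection{Unification of mixing rules}
A \emph{mixing rule} is a probability distribution $\mu$ on finite words over $\{0,1\}$. The letter $0$ stands for a step in the environment and the letter $1$ for a step in the model. With $K_0=p$ and $K_1=f$, the rule defines
\begin{equation}\label{eq.rule}
Q^\pi=\sum_u\mu(u)\,K_{u_1}^\pi\cdots K_{u_{|u|}}^\pi r ,
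\end{equation}
and \eqref{eq.ascent} and \eqref{eq.res} refer to this function from now on. The \emph{horizon} of the rule is $H=1+\sum_u\mu(u)|u|$.

Discounting corresponds to a word whose length is $t$ with probability $(1-\gamma)\gamma^t$, in which case $H=1/(1-\gamma)$. The function $Q_n^\pi$ uses the letter $1$ in the first $n$ positions and $0$ afterwards. Averages of rules are rules, so \eqref{eq.rule} contains MPG and every weighted average of unified PGs. It also contains truncated rollouts and general discounting.

A distribution $\chi$ on words over a finite alphabet is \emph{memoryless} if there are numbers $\chi_x\ge0$ with $\sum_x\chi_x<1$ such that
\begin{equation*}
\chi(u)=\Big(1-\sum_x\chi_x\Big)\prod_{i\le|u|}\chi_{u_i}.
\end{equation*}
Such a word is produced by independent, identical draws, each of which either appends a letter or stops.

Our only assumption on the model is the following.
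\begin{condition}\label{cond}
For a rational $\delta\in[0,1]$, the total variation distance between $p(\cdot|s,a)$ and $f(\cdot|s,a)$ is at most $\delta$ for all $(s,a)$.
\end{condition}

The choice between data and model then matters only in a fraction $\delta$ of the steps. Draw a word from $\mu$ and replace each letter by a blank $\bot$, independently with probability $1-\delta$. We call the distribution $\nu$ of the result the \emph{erased rule}, and the surviving letters \emph{revealed}.

\begin{theorem}\label{thm.unify}
Condition \ref{cond} holds if and only if there are kernels $P_\bot,P_0,P_1$ with
\begin{equation}\label{eq.split}
p=(1-\delta)P_\bot+\delta P_0,\quad f=(1-\delta)P_\bot+\delta P_1 .
\end{equation}
In that case
\begin{equation}\label{eq.erased}
Q^\pi=\sum_u\nu(u)\,P_{u_1}^\pi\cdots P_{u_{|u|}}^\pi r .
\end{equation}
If $\nu$ is memoryless, then \eqref{eq.erased} is the Q-value function of a single MDP. With any constant step size, iteration \eqref{eq.ascent} then satisfies $\Res(\pi_k)\to0$, and its values converge to the optimal values of that MDP.
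\end{theorem}
\begin{proof}
See Appendix \ref{app.unify}.
\end{proof}

The convergence statement is the standard policy improvement argument \cite{xiao}. The rest of the paper concerns rules that are not memoryless.

\subsection{Residual analysis of mixing rules}
We use two measures of the failure of memorylessness. Both are defined for any distribution $\nu$ on words over $\{\bot,0,1\}$. The first is the distance
\begin{equation*}
\kappa=\inf\{\nrm{\nu-\chi}:\ \chi\text{ memoryless on }\{\bot,0,1\}\}.
\end{equation*}
For the second, write
\begin{equation*}
\nu_\alpha(u)=\nu(\alpha u),\quad h(\alpha)=\nrm{\nu_\alpha},\quad \Delta_\alpha=\nu_\alpha-h(\alpha)\nu .
\end{equation*}
Here $h(\alpha)$ is the probability that the word begins with $\alpha$, and $\Delta_\alpha$ compares the rest of that word with a fresh one. The \emph{memory} of $\nu$ is
\begin{equation*}
M=\sup_{\T\text{ prefix-free}}\ \sum_{\alpha\in\T}\nrm{\Delta_\alpha}.
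\end{equation*}
It is the largest expected difference that an observer can find by stopping the word at a well-chosen moment.

The distance $\kappa$ will give an algorithm and the memory $M$ will give hardness, so we need to compare them. Removing the dependence one letter at a time would lose a factor of the horizon. The next lemma avoids this loss. For words made of blanks alone, it is a stability theorem for the lack-of-memory property, a classical topic \cite{azlarov}.

\begin{lemma}\label{lem.stable}
Let $z=\sum_{j\ge0}\nu(\bot^j)$. Then
\begin{equation*}
\frac{z^2}{16}\,\kappa\le M\le3\kappa .
\end{equation*}
Moreover, $M$ is a $3$-Lipschitz function of $\nu$, and $M=0$ if and only if $\nu$ is memoryless. For an erased rule with $\delta>0$, this happens if and only if $\mu$ is memoryless. For an erased rule with $\delta H\le1$, we have $z\ge1/e$.
\end{lemma}
\begin{proof}
See Appendix \ref{app.stable}.
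\end{proof}

Next we turn memory into conflict. Suppose that $\Delta_\alpha\ne0$. Then there is a stream of rewards that is worth zero when it starts now, but has positive value when it is foreseen through the prefix $\alpha$. Let a state choose between this stream and its negative. The state itself is indifferent, yet earlier states care about its choice. The choice can therefore carry a signal from one state to another, and with such signals any game can be built.

\begin{lemma}\label{lem.game}
Let $\nu$ be any distribution on words over $\{\bot,0,1\}$ with $M>0$, let $0<\eta\le1/4$, and let $g$ be a game with $m$ players. There are a finite set $\T$, a number $\sigma\ge\eta M/6$, and a problem $(P_\bot,P_0,P_1,r)$ with $O(m)$ states and actions $\pm1$, for which \eqref{eq.erased} has the following properties.

The two actions differ only at the decision states $(i,\alpha)$, where $i\le m$ and $\alpha\in\T$. Let $y_{i\alpha}$ be the mean action of $\pi$ at $(i,\alpha)$. For a fixed convex combination $y_i$ of the numbers $y_{i\alpha}$, every policy satisfies
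\begin{equation}\label{eq.signal}
Q^\pi((i,\alpha),+1)-Q^\pi((i,\alpha),-1)=\sigma\big(g_i(y)+e_i\big),
\end{equation}
where $|e_i|\le6\eta$ and $e_i$ does not depend on $\alpha$. Consequently
\begin{equation}\label{eq.resgap}
\Res(\pi)\ge\frac{\eta M}{12}\big(\Gap(y)-12\eta\big).
\end{equation}
For fixed rational $\eta$ and fixed, finitely supported, rational $\nu$, the problem and the map $\pi\mapsto y$ are computable in polynomial time.
\end{lemma}
\begin{proof}
See Appendix \ref{app.game}.
\end{proof}

The error $6\eta$ does not depend on the rule. The reason is that we choose $\T$ to nearly attain $M$. Paths through several decision states are again described by prefix-free sets, so the same $M$ bounds their effect.

Let $\mathrm{Stat}(\mu,\delta,\varepsilon)$ be the following search problem, in which $\mu$, $\delta$ and $\varepsilon$ are fixed. The input consists of rational tables $p,f,r$ that satisfy Condition \ref{cond}, and the output is a policy with $\Res(\pi)\le\varepsilon$. The solver sees the true dynamics, so there is no estimation error. Our main result is the following.

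\begin{theorem}\label{thm.main}
There is an absolute constant $c>0$ such that, for every mixing rule $\mu$ and every rational $\delta\in[0,1]$:

(a) If $\varepsilon>2\kappa$, then $\mathrm{Stat}(\mu,\delta,\varepsilon)$ is solvable in polynomial time.

(b) If $0<\varepsilon\le cM$, then $\mathrm{Stat}(\mu,\delta,\varepsilon)$ is PPAD-complete, even with two actions.

(c) If $M>0$, there is a two-action problem satisfying Condition \ref{cond} on which iteration \eqref{eq.ascent}, started from the uniform policy, has $\Res(\pi_k)\ge cM$ for all $k$ and all step sizes.

(d) If $\delta H\le1$, then $\kappa/120\le M\le3\kappa$. The thresholds in (a) and (b) then agree up to an absolute constant.
\end{theorem}
\begin{proof}
See Appendix \ref{app.main}.
\end{proof}

Part (c) needs no complexity assumption. The range $\delta H\le1$ in (d) is, up to a constant, the range in which the simulation lemma \cite{kearns} says anything about the model's predicted return. Theorems \ref{thm.unify} and \ref{thm.main} and Lemma \ref{lem.stable} immediately give a dichotomy that needs no restriction on $\delta H$.

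\begin{corollary}\label{cor.dichotomy}
Fix a rational $\delta\in(0,1]$ and a rule $\mu$. If $\mu$ is memoryless, then the residual of \eqref{eq.ascent} with a constant step size tends to zero on every problem, and $\mathrm{Stat}(\mu,\delta,\varepsilon)$ is solvable in polynomial time for every $\varepsilon>0$. Otherwise the residual stays bounded away from zero on some problem, and $\mathrm{Stat}(\mu,\delta,\varepsilon)$ is PPAD-complete for some constant $\varepsilon>0$.
\end{corollary}

A memoryless rule that uses both letters gives positive probability to the word $01$, which no unified PG produces. Among all weighted averages of unified PGs, the only convergent ones are therefore the two pure methods $Q_0$ and $Q_\infty$.

\subsection{Threshold of the mixed policy gradient}
For MPG, both $\kappa$ and $M$ can be evaluated for every $\delta$. Put
\begin{equation*}
\rho_n=\gamma\delta\sum_{j<n}\big(\gamma(1-\delta)\big)^j .
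\end{equation*}
This is the probability that a letter is revealed in the first $n$ positions. In particular $\rho_\infty=\gamma\delta/(1-\gamma+\gamma\delta)$.

\begin{theorem}\label{thm.mpg}
Let $w\in[0,1]$, $n\in\{1,2,\dots,\infty\}$ and $\delta>0$, and define
\begin{equation}\label{eq.K}
K(w)=w\rho_n\big(\gamma^n+(1-w)\rho_n\big).
\end{equation}
The rule \eqref{eq.mpg} has $M\ge K(w)$ and $\kappa\le64K(w)$. Hence a residual $\varepsilon$ is reachable in polynomial time if $\varepsilon>128K(w)$, and is PPAD-complete to reach if $0<\varepsilon\le cK(w)$.

Hardness persists if the solver chooses the weight. For fixed $n<\infty$ and $w_0\in(0,1]$, it is PPAD-hard to find any pair $(w,\pi)$ with $w\in[w_0,1]$ such that the residual of $\pi$ under weight $w$ is at most $cK(w)/2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app.mpg}.
\end{proof}

The two terms of \eqref{eq.K} have different causes. The term $w\gamma^n\rho_n$ comes from the switch from model to critic at step $n$. It is of first order in $\delta$ and is present even for $w=1$. The term $w(1-w)\rho_n^2$ comes from averaging. It is of second order and survives as $n\to\infty$.

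For $\gamma^n\ge1/2$ the threshold is of order $w\rho_n$. This is also the order of the worst-case bias of \eqref{eq.mpg}, so the optimal policy of the environment already has a residual of this order. For such rollout lengths, improving on that guarantee by more than a constant factor is PPAD-complete.

The common buffer is essential here. If $n=\infty$ and each gradient is weighted by its own discounted visiting frequency, their average is the gradient of a smooth averaged return, and gradient ascent approaches its stationary points. Replacing these frequencies by the buffer distribution is harmless for one tabular MDP, but not for a mixture.

\section{Practical algorithm}
\subsection{Weighting method}
Theorem \ref{thm.main} suggests replacing a rule by a nearby memoryless one. Let $\chi^\lambda$ be the erased rule with discount $\gamma$ in which every step uses the model independently with probability $\lambda$. For MPG we take
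\begin{equation}\label{eq.lambda}
\lambda=\begin{cases}
0,&\rho_n<\rho_\infty/2,\\
w,&\rho_n\ge\rho_\infty/2,\ \rho_\infty\le1/2,\\
\mathbf 1\{w>1/2\},&\rho_n\ge\rho_\infty/2,\ \rho_\infty>1/2 .
\end{cases}
\end{equation}
Appendix \ref{app.mpg} shows that $\nrm{\nu-\chi^\lambda}\le64K(w)$.

\subsection{Value learning}
The rule $\chi^\lambda$ needs a single critic, in whose target the mixing takes place:
\begin{equation}\label{eq.target}
\bar Q=(1-\gamma)r+\gamma\big((1-\lambda)p^\pi+\lambda f^\pi\big)\bar Q .
\end{equation}
This is the familiar practice of mixing real and simulated transitions \cite{sutton,janner}, and we do not claim it as a new method. It is summarized in Algorithm \ref{alg}.

By Theorem \ref{thm.unify}, the residual of its iterates under $\chi^\lambda$ tends to zero. Their MPG residual is therefore asymptotically at most $128K(w)$. By Theorem \ref{thm.mpg}, improving this guarantee beyond an absolute constant factor is PPAD-hard.

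\begin{algorithm}[htbp]
\caption{Memoryless mixing}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Initialize:} policy $\pi_0$, step size $\beta$, weight $\lambda$ from \eqref{eq.lambda}
\FOR{each iteration $k$}
\STATE Solve \eqref{eq.target} for $\bar Q$ with $\pi=\pi_k$
\STATE Set $\pi_{k+1}(s)=\Proj(\pi_k(s)+\beta\bar Q(s,\cdot))$ for all $s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Examples}
\subsection{Other mixing rules}
\subsubsection{Limited independence}
Choose data or model according to a random infinite sequence $\omega$ of letters, cut at an independent geometric length with discount $\gamma$. The exponent of the threshold is then set by the degree of independence of $\omega$.

\begin{corollary}\label{cor.order}
Let $\lambda=\Pr(\omega_1=1)$. Suppose that some finite set $I$ of positions has $\Pr(\omega_t=1\ \forall t\in I)\ne\lambda^{|I|}$, and let $k$ be the smallest size of such a set. Then $M$ and $\kappa$ are $\Theta(\delta^k)$ as $\delta\to0$, with constants that depend on the rule.
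\end{corollary}
\begin{proof}
See Appendix \ref{app.order}.
\end{proof}

For $0<w<1$, MPG has $k=1$ when $n$ is finite and $k=2$ when $n=\infty$.

\subsubsection{General discounting}
Let $\mu(0^t)=d_t$ for any nonnegative sequence with sum one, and take $\delta=0$. A stationary policy is then a stationary Markov equilibrium of an agent who weights the reward $t$ steps ahead by $d_t$. Here $\nu(\bot^t)=d_t$, so Lemma \ref{lem.stable} and Theorem \ref{thm.main} give a computational counterpart of Strotz's theorem.

\begin{corollary}
Unless $d_t=(1-\gamma)\gamma^t$ for some $\gamma\in[0,1)$, finding a constant-accuracy stationary equilibrium of such an agent is PPAD-complete, even in a known MDP with two actions.
\end{corollary}

This covers quasi-hyperbolic discounting \cite{eshwar}, averages of several discount factors \cite{fedus}, and rollouts that are truncated after two or more rewards and use no critic.

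\subsection{Asymptotic performance}
Theorem \ref{thm.main} concerns convergence. It does not say that a good policy is hard to find, since the environment can be solved directly. We now ask how good the stationary policies of MPG are. Let $v^\pi$ and $v^*$ be the normalized value of $\pi$ and the optimal value in the environment.

\begin{theorem}\label{thm.return}
Consider the rule \eqref{eq.mpg} with $0<w<1$, under Condition \ref{cond}.

(a) For every $n$ and $\pi$,
\begin{equation*}
\nrm{v^*-v^\pi}_\infty\le\frac{\Res(\pi)+8w\gamma\delta}{1-\gamma}.
\end{equation*}

(b) Let $n=\infty$, and suppose that one policy is optimal at all states for both $p$ and $f$. If $\gamma(1+\delta)<1$, then
\begin{equation*}
\nrm{v^*-v^\pi}_\infty\le\frac{\Res(\pi)}{(1-w)(1-\gamma(1+\delta))}.
\end{equation*}

(c) If $\gamma(1+\delta)>1$, there is a problem with such a common optimal policy on which iteration \eqref{eq.ascent}, with $n=\infty$ and any constant step size, has a locally attracting fixed point $\pi$ with $\nrm{v^*-v^\pi}_\infty>w/2$.
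\end{theorem}
\begin{proof}
See Appendix \ref{app.return}.
\end{proof}

In the example for (c), the data-driven PG and the model-driven PG each reach the true optimum from every initial policy. The loss is caused by averaging alone. As $\delta$ crosses $(1-\gamma)/\gamma$, the worst loss of a stationary policy on such problems jumps from zero to more than $w/2$.

\section{Conclusion}
This paper classified off-policy PGs that combine data and model with fixed nonnegative weights. Only memoryless rules converge on all problems, and these amount to mixing the two transition kernels. Every other rule has PPAD-complete stationary policies. When $\delta H\le1$, the accuracy at which hardness begins is the distance of the erased rule from memorylessness, up to absolute constants. For MPG it is given by \eqref{eq.K} for all model errors.

The results are worst-case statements about finite stochastic problems. For general rules with $\delta H\gg1$, our two thresholds can differ, by a factor of at most $O(z^{-2})$. Closing this gap remains open, as does the treatment of state-dependent weights and of deterministic dynamics on continuous state spaces.

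\appendices
\section{Proofs}
Every product in \eqref{eq.erased} has entries in $[-1,1]$. Replacing $\nu$ by another distribution $\nu'$ therefore changes $Q^\pi$ by at most $\nrm{\nu-\nu'}$, and
\begin{equation}\label{eq.perturb}
|\Res_\nu(\pi)-\Res_{\nu'}(\pi)|\le2\nrm{\nu-\nu'} .
\end{equation}
We also use that $\sum_{\alpha\in\T}h(\alpha)\le1$ for every prefix-free set $\T$.

\subsection{Proof of Theorem \ref{thm.unify}}\label{app.unify}
Equation \eqref{eq.split} clearly implies Condition \ref{cond}. For the converse, the cases $\delta\in\{0,1\}$ are immediate. Otherwise, the pointwise minimum of $p(\cdot|s,a)$ and $f(\cdot|s,a)$ has mass at least $1-\delta$. Normalize it to get $P_\bot(\cdot|s,a)$. Then $(1-\delta)P_\bot\le\min(p,f)$, so \eqref{eq.split} defines kernels $P_0$ and $P_1$. Substituting \eqref{eq.split} into \eqref{eq.rule} and expanding the products gives \eqref{eq.erased}.

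Let $\nu$ be memoryless with letter probabilities $\chi_x$, and put $\bar\gamma=\sum_x\chi_x$. Define a kernel $\bar P$ by $\bar\gamma\bar P=\sum_x\chi_xP_x$, choosing it arbitrarily if $\bar\gamma=0$. Then \eqref{eq.erased} equals $(1-\bar\gamma)\sum_t\bar\gamma^t(\bar P^\pi)^tr$, the Q-value function of $(\bar P,r,\bar\gamma)$.

Let $v_k$ be the value of $\pi_k$ in this MDP, let $\epsilon_k(s)$ be its residual at $s$, and put $\Gamma_k(s)=\ip{\pi_{k+1}(s)-\pi_k(s)}{Q^{\pi_k}(s,\cdot)}$. The point $\pi_{k+1}(s)$ maximizes
\begin{equation*}
\ip{x-\pi_k(s)}{Q^{\pi_k}(s,\cdot)}-\nrm{x-\pi_k(s)}_2^2/(2\beta)
\end{equation*}
over the simplex. Comparing with a move by a fraction $t$ toward a greedy action gives
\begin{equation*}
\Gamma_k(s)\ge\max_{0\le t\le1}\{t\epsilon_k(s)-t^2/\beta\}\ge0 .
\end{equation*}
The difference $v_{k+1}-v_k$ is the expected discounted sum of $\Gamma_k$ along $\pi_{k+1}$, so it is at least $\Gamma_k$. The values are bounded, hence $\Gamma_k\to0$ and $\epsilon_k\to0$. Finally, $v_k$ is within $\Res(\pi_k)/(1-\bar\gamma)$ of the optimal value.

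\subsection{Proof of Lemma \ref{lem.stable}}\label{app.stable}
First we prove the elementary statements. For two distributions $\nu,\nu'$,
\begin{equation*}
\Delta_\alpha-\Delta'_\alpha=(\nu_\alpha-\nu'_\alpha)-(h(\alpha)-h'(\alpha))\nu-h'(\alpha)(\nu-\nu').
\end{equation*}
Summed in norm over a prefix-free set, each of the three terms contributes at most $\nrm{\nu-\nu'}$. So $M$ is $3$-Lipschitz. A memoryless distribution has $M=0$, which gives $M\le3\kappa$. Conversely, if $M=0$, then $\nu(xu)=h(x)\nu(u)$ for every letter $x$, so $\nu$ is memoryless.

If $\mu$ is memoryless, so is its erased rule. The converse for $\delta>0$ follows from $\nu(u)=\delta^{|u|}\mu(u)$, which holds for words without blanks. If $\delta H\le1$, Jensen's inequality gives
\begin{equation*}
z=\sum_u\mu(u)(1-\delta)^{|u|}\ge(1-1/H)^{H-1}\ge1/e .
\end{equation*}

It remains to prove $\kappa\le16M/z^2$ when $z>0$. We smooth $\nu$ by deleting a geometric number of leading blanks. The function
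\begin{equation*}
a(t)=\sum_{j\ge0}t(1-t)^jh(\bot^j)
\end{equation*}
is continuous on $(0,1)$ and satisfies $a(t)\ge t$. It tends to zero as $t\to0$, because $h(\bot^j)\to0$. So we can choose $t$ with $a:=a(t)=z/2$, and then $t\le a\le1/2$. Define the probability distribution
\begin{equation*}
\xi=\frac ta\sum_{j\ge0}(1-t)^j\nu_{\bot^j}.
\end{equation*}
Since $\nrm{\Delta_{\bot^j}}\le M$ for each $j$,
\begin{equation}\label{eq.smooth}
\nrm{\xi-\nu}\le M/a .
\end{equation}
From $h(\bot^i)\ge\sum_{j\ge i}\nu(\bot^j)$ we get $a\ge\sum_j(1-(1-t)^j)\nu(\bot^j)$. Therefore
\begin{equation}\label{eq.stop}
\xi(\emptyset)=\frac ta\sum_j(1-t)^j\nu(\bot^j)\ge\frac ta(z-a)=t .
\end{equation}

For each letter $x$, let $\xi_x(u)=\xi(xu)$ and $\chi_x=\nrm{\xi_x}$. We show that $\xi_x$ is close to $\chi_x\xi$. For $x\in\{0,1\}$,
\begin{equation*}
\xi_x-\chi_x\nu=\frac ta\sum_j(1-t)^j\Delta_{\bot^jx}.
\end{equation*}
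The set $\{\bot^jx:j\ge0,\ x\in\{0,1\}\}$ is prefix-free. Hence the norms of these two differences sum to at most $tM/a$, and $\chi_0+\chi_1\le t/a$. With \eqref{eq.smooth},
\begin{equation*}
\sum_{x\in\{0,1\}}\nrm{\xi_x-\chi_x\xi}\le\frac{tM}a+\frac{tM}{a^2}.
\end{equation*}
For the blank, shifting the index in the definition of $\xi$ gives $(1-t)\xi_\bot=\xi-(t/a)\nu$. Taking total masses gives $(1-t)\chi_\bot=1-t/a$. Thus
\begin{equation*}
\nrm{\xi_\bot-\chi_\bot\xi}=\frac{t\nrm{\xi-\nu}}{a(1-t)}\le\frac{2tM}{a^2}.
\end{equation*}
As $a\le1/2$, the three errors sum to at most $7tM/(2a^2)$.

Let $\chi$ be the memoryless distribution with letter probabilities $\chi_x$. It satisfies $\chi(\emptyset)=\xi(\emptyset)$ and $\chi(xu)=\chi_x\chi(u)$. Splitting words by their first letter,
\begin{align*}
\nrm{\xi-\chi}&=\sum_x\nrm{\xi_x-\chi_x\chi}\\
&\le\frac{7tM}{2a^2}+(1-\xi(\emptyset))\nrm{\xi-\chi}.
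\end{align*}
By \eqref{eq.stop}, $\nrm{\xi-\chi}\le7M/(2a^2)$. Adding \eqref{eq.smooth} yields $\kappa\le4M/a^2=16M/z^2$.

\subsection{Proof of Lemma \ref{lem.game}}\label{app.game}
First, we choose the reward streams. There are a finite prefix-free set $\T$ and an integer $L$ with
\begin{equation*}
\sum_{\alpha\in\T}\sum_{|u|\le L}|\Delta_\alpha(u)|\ge2M/3 .
\end{equation*}
The set $\T$ does not contain $\emptyset$, since otherwise $\T=\{\emptyset\}$ and $\Delta_\emptyset=0$. Let $\phi_\alpha(u)$ be the sign of $\Delta_\alpha(u)$ for $|u|\le L$, and zero for longer words. Put $\psi_\alpha=(\phi_\alpha-\ip{\phi_\alpha}{\nu})/2$. Then $|\psi_\alpha|\le1$, the function $\psi_\alpha$ is constant on words longer than $L$, and $\ip{\psi_\alpha}{\nu}=0$. Hence, for every word $v$,
\begin{equation}\label{eq.test}
|\ip{\psi_\alpha}{\nu_v}|=|\ip{\psi_\alpha}{\Delta_v}|\le\nrm{\Delta_v}.
\end{equation}
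Since the entries of $\Delta_\alpha$ sum to zero,
\begin{equation*}
d_\alpha:=\ip{\psi_\alpha}{\nu_\alpha}=\frac12\sum_{|u|\le L}|\Delta_\alpha(u)|\ge0 .
\end{equation*}
So $d=\sum_\alpha d_\alpha$ satisfies $M/3\le d\le M/2\le1$. Define
\begin{equation*}
y_i=\sum_{\alpha\in\T}\frac{d_\alpha}{d}\,y_{i\alpha},\qquad\sigma=\frac{\eta d}2 .
\end{equation*}

Second, we construct the problem. There are three kinds of auxiliary states, at which the action has no effect.
\begin{itemize}
\item \emph{Absorbing states.} There is a sink with reward $0$, and one absorbing state with each reward $\pm b_id$.
\item \emph{Stream states} $[a,\alpha,v]$, for $a=\pm1$, $\alpha\in\T$ and $|v|\le L+1$. The reward is $a\psi_\alpha(v)$. The kernel $P_x$ moves to $[a,\alpha,vx]$ if $|v|\le L$, and stays in place otherwise.
\item \emph{Wire states} $[j,v]$, for each player $j$ and each proper prefix $v$ of a word of $\T$. The reward is $0$. The kernel $P_x$ moves to the decision state $(j,vx)$ if $vx\in\T$, to $[j,vx]$ if that is a wire state, and to the sink otherwise.
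\end{itemize}
At the decision state $(i,\alpha)$, the reward and the three transition distributions of action $a$ are a convex combination of those of auxiliary states. The weights are $1/2$ for $[a,\alpha,\emptyset]$, $\eta\max(aC_{ij},0)$ for each $[j,\emptyset]$, and $\eta/4$ for the absorbing state with reward $ab_id$. They sum to at most one, and the rest goes to the sink. The claims about size and computability are clear.

Third, we compute the values. Fix $\pi$. The \emph{response} of a state, or of a state-action pair, is the function that maps a word $u$ to the expected reward at time $|u|$ when the kernels $P_{u_1},P_{u_2},\dots$ are applied in turn. By \eqref{eq.erased}, a Q-value is the pairing of a response with $\nu$.

The response of $[a,\alpha,\emptyset]$ is $a\psi_\alpha$. Let $R_{j\alpha}$ be the response of $(j,\alpha)$ and $W_j$ that of $[j,\emptyset]$. Then $W_j(\alpha u)=R_{j\alpha}(u)$ for $\alpha\in\T$, and $W_j$ vanishes on words with no prefix in $\T$. So for every word $v$,
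\begin{equation}\label{eq.wire}
\ip{W_j}{\nu_v}=\sum_{\alpha\in\T}\ip{R_{j\alpha}}{\nu_{v\alpha}} .
\end{equation}
The response of action $a$ at $(i,\alpha)$ is the convex combination
\begin{equation}\label{eq.response}
\frac a2\psi_\alpha+\eta\sum_j\max(aC_{ij},0)W_j+\frac{\eta d}4ab_i .
\end{equation}
Put $\ell(v)=\max_j|\ip{W_j}{\nu_v}|$. Averaging \eqref{eq.response} over $a$ gives $R_{i\alpha}=y_{i\alpha}\psi_\alpha/2+N_{i\alpha}$, where
\begin{equation}\label{eq.noise}
|\ip{N_{i\alpha}}{\nu_v}|\le\eta\ell(v)+\frac{\eta d}4h(v).
\end{equation}

Let $\Lambda$ be the supremum of $\sum_{v\in\T'}\ell(v)$ over prefix-free sets $\T'$. It is at most one, because $\ell\le h$. For any such $\T'$, the words $v\alpha$ with $v\in\T'$ and $\alpha\in\T$ are distinct and form a prefix-free set. By \eqref{eq.test}, \eqref{eq.wire} and \eqref{eq.noise},
\begin{align*}
\sum_{v\in\T'}\ell(v)&\le\sum_{v,\alpha}\Big(\frac{\nrm{\Delta_{v\alpha}}}2+\eta\ell(v\alpha)+\frac{\eta d}4h(v\alpha)\Big)\\
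&\le\frac M2+\eta\Lambda+\frac{\eta d}4 .
\end{align*}
Taking the supremum, and using $\eta\le1/4$ and $d\le M/2$, we obtain $\Lambda\le3M/4$. Now \eqref{eq.wire} with $v=\emptyset$ and \eqref{eq.noise} give
\begin{equation}\label{eq.read}
\Big|\ip{W_j}{\nu}-\frac d2y_j\Big|\le\eta\Lambda+\frac{\eta d}4\le\eta M .
\end{equation}

Finally, pair \eqref{eq.response} with $\nu$. The first term vanishes, so the difference between the Q-values of the two actions is
\begin{equation*}
\eta\sum_jC_{ij}\ip{W_j}{\nu}+\frac{\eta d}2b_i .
\end{equation*}
It does not depend on $\alpha$. By \eqref{eq.read} it equals $\sigma\tilde g_i$, where $\tilde g_i=g_i(y)+e_i$ and $|e_i|\le2\eta M/d\le6\eta$. This is \eqref{eq.signal}.

The residual at $(i,\alpha)$ is $\sigma(|\tilde g_i|-y_{i\alpha}\tilde g_i)/2$. Averaging with the weights $d_\alpha/d$ gives $\Res(\pi)\ge\sigma(|\tilde g_i|-y_i\tilde g_i)/2$ for every $i$. Since $x\mapsto|x|-y_ix$ is nonnegative and $2$-Lipschitz, \eqref{eq.resgap} follows.

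\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
\emph{Part (a).} A memoryless distribution depends continuously, in norm, on its letter probabilities. So there is a memoryless $\chi$ with rational letter probabilities and $2\nrm{\nu-\chi}<\varepsilon$. Compute the kernels in \eqref{eq.split}, and solve the MDP that Theorem \ref{thm.unify} associates with $\chi$ by linear programming. An optimal policy has zero residual under $\chi$, and \eqref{eq.perturb} completes the proof.

\emph{Part (b).} For membership, replace $\nu$ by a fixed, finitely supported, rational distribution within distance $\varepsilon/4$. The entries of $Q^\pi$ become polynomials in $\pi$ of bounded degree. The map $\pi\mapsto\pi^+$ given by \eqref{eq.ascent} with step size one is then computable in polynomial time and has a polynomially bounded Lipschitz constant. Finding a point that such a self-map of a product of simplices moves by at most a given $\iota$ is in PPAD \cite{papadimitriou,ey}.

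Suppose that $\nrm{\pi^+(s)-\pi(s)}_2\le\iota$ for all $s$. The projection inequality gives $\ip{x-\pi^+(s)}{Q^\pi(s,\cdot)}\le\sqrt2\iota$ for all $x$ in the simplex. So the residual is at most $(\sqrt2+\sqrt{|\mathcal A|})\iota$. Choose $\iota$ to make this at most $\varepsilon/2$, and apply \eqref{eq.perturb}.

For hardness, let $\eta=\varepsilon_0/24$ and $c_1=\varepsilon_0^2/576$, and assume $c\le c_1/2$. Fix a finitely supported rational distribution $\nu'$ with $\nrm{\nu-\nu'}\le c_1M/10$. Its memory satisfies $M'\ge7M/10$ by Lemma \ref{lem.stable}. Given a game, apply Lemma \ref{lem.game} to $\nu'$ and define $p,f$ by \eqref{eq.split}. Any policy with $\Res_\nu(\pi)\le cM$ satisfies
\begin{equation*}
\Res_{\nu'}(\pi)\le c_1M/2+c_1M/5\le c_1M' .
\end{equation*}
By \eqref{eq.resgap}, $\Gap(y)\le12\eta+12c_1/\eta=\varepsilon_0$. Fact \ref{fact} gives hardness.

\emph{Part (c).} Put $x=y-(1/4,0)$ and consider the two-player game
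\begin{equation*}
g(y)=\frac12\Big(\frac{x_1}4-x_2,\ x_1+\frac{x_2}4\Big).
\end{equation*}
Apply Lemma \ref{lem.game} to $\nu$ with $\eta=1/1536$, and define $p,f$ by \eqref{eq.split}. Initially all $y_{i\alpha}$ are zero. By \eqref{eq.signal} they remain equal to $y_i$, and \eqref{eq.ascent} replaces $y$ by $y+\beta_k\sigma(g(y)+e)$, clipped to $[-1,1]^2$.

We claim that $\nrm{x}_2\ge1/4$ at every iteration. This holds initially. Whenever it holds,
\begin{equation*}
\ip{g(y)+e}{x}\ge\nrm{x}_2^2/8-6\sqrt2\eta\nrm{x}_2\ge0 .
\end{equation*}
So a step without clipping does not decrease $\nrm{x}_2$. After a step with clipping, some $|y_i|$ equals one and $\nrm{x}_2\ge3/4$. This proves the claim.

Next, $\nrm{x}_2\ge1/4$ implies $\Gap(y)\ge1/64$. Let $i$ be a coordinate with largest $|x_i|$, so that $1/6\le|x_i|\le5/4$. Let $\tau$ be the sign of $x_i$, and let $j$ be the other coordinate. For some $\theta\in\{\pm1\}$,
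\begin{equation*}
2g_j=\theta x_i+x_j/4,\qquad2g_i=-\theta x_j+x_i/4 .
\end{equation*}
Thus $g_j$ has sign $\theta\tau$ and $|g_j|\ge1/16$. If $\theta\tau x_j\le1/2$, then $\theta\tau y_j\le3/4$, and the gap of player $j$ is at least $1/64$. Otherwise $2\tau g_i\le-1/2+5/16=-3/16$. Since $\tau y_i\ge-1/4$, the gap of player $i$ is then at least $(3/32)(3/4)>1/64$.

By \eqref{eq.resgap}, every iterate has residual at least $c_2M$, where $c_2=\eta/(12\cdot128)$. We take $c=\min(c_1/2,c_2)$.

\emph{Part (d).} This follows from Lemma \ref{lem.stable} and $16e^2<120$.

\subsection{Proof of Theorem \ref{thm.mpg}}\label{app.mpg}
The rule draws a geometric length and, independently, a branch. In the data branch, which has probability $1-w$, all letters are $0$. In the model branch, the letters in the first $n$ positions are $1$ and the others are $0$.

First, we bound $M$ from below. A word contains the letter $1$ with probability $w\rho_n$ under $\nu$, and never under $\chi^0$. Hence $\nrm{\nu-\chi^0}\ge2w\rho_n$. Consider two prefix-free sets: all words of length $n$, when $n$ is finite, and $\{\bot^j0:j<n\}$. Their total probabilities are $\gamma^n$ and $(1-w)\rho_n$. After a prefix $\alpha$ from the first set, both branches use only data. A prefix from the second set occurs only in the data branch. In both cases $\nu_\alpha=h(\alpha)\chi^0$. Therefore
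\begin{equation*}
M\ge2w\rho_n\max\{\gamma^n,(1-w)\rho_n\}\ge K(w).
\end{equation*}

Second, we show $\nrm{\nu-\chi^\lambda}\le64K(w)$ for the $\lambda$ in \eqref{eq.lambda}. We couple words by giving them the same length and the same revealed positions. The norm of the difference is at most twice the probability that the coupled words differ.

Note that $\rho_n=\rho_\infty(1-\gamma^n(1-\delta)^n)$. If $\rho_n<\rho_\infty/2$, then $\gamma^n>1/2$, and
\begin{equation*}
\nrm{\nu-\chi^0}\le2w\rho_n\le4K(w).
\end{equation*}
Now let $\rho_\infty\le2\rho_n$, and let $\nu^\infty$ be the erased rule with the same $w$ and infinite rollout length. The words of $\nu$ and $\nu^\infty$ differ only if the model branch reveals a letter after position $n$. So
\begin{equation*}
\nrm{\nu-\nu^\infty}\le2w\gamma^n\rho_\infty\le4w\gamma^n\rho_n .
\end{equation*}
If $\rho_\infty\le1/2$, couple $\nu^\infty$ and $\chi^w$ so that their first revealed letters agree. Each later revealed letter differs with probability $2w(1-w)$. The expected number of later revealed letters is $\sum_{k\ge2}\rho_\infty^k\le2\rho_\infty^2$. Thus $\nrm{\nu^\infty-\chi^w}\le8w(1-w)\rho_\infty^2$. If $\rho_\infty>1/2$, then $\chi^\lambda$ is the more probable branch of $\nu^\infty$, and
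\begin{equation*}
\nrm{\nu^\infty-\chi^\lambda}\le2\min(w,1-w)\le16w(1-w)\rho_\infty^2 .
\end{equation*}
In both cases the distance is at most $64w(1-w)\rho_n^2$. The triangle inequality gives the claim, and Theorem \ref{thm.main} gives the two thresholds.

Finally, let the solver choose $w$. The function $K$ is continuous and positive on $[w_0,1]$. So there is a finite set of weights such that every $w\in[w_0,1]$ has a member $w'$ with
\begin{equation*}
cK(w)/2+4|w-w'|\le cK(w').
\end{equation*}
Given a game, form the disjoint union of the problems built in Theorem \ref{thm.main}(b) for these weights. Changing $w$ to $w'$ changes \eqref{eq.mpg} by at most $2|w-w'|$, and the residual by at most $4|w-w'|$. A solution $(w,\pi)$ therefore has residual at most $cK(w')$ on the component of some $w'$, under the weight $w'$. Decoding every component and testing its gap solves the game.

\subsection{Proof of Corollary \ref{cor.order}}\label{app.order}
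By minimality of $k$ and inclusion-exclusion, any fewer than $k$ letters of $\omega$ are independent, each equal to $1$ with probability $\lambda$. So $\nu$ and $\chi^\lambda$ agree on words with fewer than $k$ revealed letters. Both give mass $\rho_\infty^k$ to the other words. Hence $\kappa\le2\rho_\infty^k=O(\delta^k)$.

Take a set $I$ of size $k$ as in the statement. Let $t=\max I$ and $m_I=\Pr(\omega_i=1\ \forall i\in I)$. Let $\alpha$ be the word of length $t-1$ with the letter $1$ at the positions in $I\setminus\{t\}$ and blanks elsewhere. Summing $\Delta_\alpha$ over the words that begin with $1$ gives
\begin{align*}
M&\ge|h(\alpha1)-h(\alpha)h(1)|\\
&=\gamma^t\delta^k(1-\delta)^{t-k}|m_I-\lambda^k| .
\end{align*}
Together with $M\le3\kappa$, this proves the corollary.

\subsection{Proof of Theorem \ref{thm.return}}\label{app.return}
\emph{Part (a).} All $Q_n^\pi$ are bounded by one, and $f^\pi-p^\pi$ has norm at most $2\delta$. For finite $n\ge1$ we have $Q_n^\pi=(1-\gamma)r+\gamma f^\pi Q_{n-1}^\pi$ and
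\begin{equation*}
Q_n^\pi-Q_{n-1}^\pi=\gamma^n(f^\pi)^{n-1}(f^\pi-p^\pi)q^\pi .
\end{equation*}
It follows that $\nrm{Q_n^\pi-(1-\gamma)r-\gamma p^\pi Q_n^\pi}_\infty\le4\gamma\delta$, and the bound passes to $n=\infty$. So the function \eqref{eq.mpg} satisfies the Bellman equation of $\pi$ in the environment up to $4w\gamma\delta$.

Let $V(s)=\ip{\pi(s)}{Q^\pi(s,\cdot)}$. Unrolling this equation along $\pi$ gives $V\le v^\pi+4w\gamma\delta/(1-\gamma)$. Also $V(s)\ge Q^\pi(s,a)-\Res(\pi)$ for every $a$. Unrolling along an optimal policy gives $V\ge v^*-(\Res(\pi)+4w\gamma\delta)/(1-\gamma)$. The two inequalities prove (a).

\emph{Part (b).} Let $\pi^*$ be the common optimal policy. Let $L_p,L_f\ge0$ be the losses of $\pi$ relative to $\pi^*$ in the environment and in the model, as functions of the state. Put $L=(1-w)L_p+wL_f$. Write $P^*$ for the state transition matrix of a kernel $P$ under $\pi^*$. The Bellman equations of $\pi^*$ show that $\ip{\pi^*(s)-\pi(s)}{Q^\pi(s,\cdot)}$ is the entry at $s$ of
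\begin{equation*}
L-\gamma\big((1-w)p^*L_p+wf^*L_f\big).
\end{equation*}
Each entry is therefore at most $\Res(\pi)$. By \eqref{eq.split}, the expression in parentheses equals
\begin{equation*}
(1-\delta)P_\bot^*L+\delta(1-w)P_0^*L_p+\delta wP_1^*L_f .
\end{equation*}
Since $(1-w)L_p\le L$ and $wL_f\le L$, this is at most $(1+\delta)\nrm{L}_\infty$. Hence $(1-\gamma(1+\delta))\nrm{L}_\infty\le\Res(\pi)$, which implies (b).

\emph{Part (c).} We use two decision states $s_0,s_1$, two passive states $c_0,c_1$ with reward zero, and two absorbing states.
\begin{itemize}
\item Under $p$, state $c_0$ moves with probability $\delta$ to an absorbing state with reward $-w$. Under $f$, state $c_1$ moves with probability $\delta$ to an absorbing state with reward $-(1-w)$. In all other cases these states stay in place.
\item The action \emph{leave} at $s_i$ has reward $-\zeta<0$ and the same transition distribution as $c_i$.
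\item The action \emph{stay} has reward zero. Under $f$ it moves from $s_0$ to $s_1$ with probability $\delta$. Under $p$ it moves from $s_1$ to $s_0$ with probability $\delta$. In all other cases it keeps the state.
\end{itemize}
Condition \ref{cond} holds. No reward is positive, so \emph{stay} is the unique optimal action at both decision states, for both $p$ and $f$.

Let $\pi$ choose \emph{leave} at both states, and put $\zeta'=(1-\gamma)\zeta$. Its values at $(s_0,s_1)$ are $(-\zeta'-w\rho_\infty,\,-\zeta')$ in the environment and $(-\zeta',\,-\zeta'-(1-w)\rho_\infty)$ in the model. With $B=w(1-w)\rho_\infty$, both decision states have
\begin{align*}
Q^\pi(s_i,\text{leave})&=-\zeta'-B,\\
Q^\pi(s_i,\text{stay})&=-\gamma\zeta'-\gamma(1+\delta)B .
\end{align*}
Since $\gamma(1+\delta)>1$, \emph{leave} is strictly preferred when $\zeta$ is small. By continuity, it is preferred by a fixed margin under all policies whose probabilities of \emph{stay} are small. From any such policy, \eqref{eq.ascent} lowers these probabilities to zero in finitely many steps. The loss of $\pi$ at $s_0$ exceeds $w\rho_\infty$, and $\rho_\infty>1/2$ because $\gamma\delta>1-\gamma$.

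\end{document}
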